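# How Far the Partition Assumption of Near Access-Free Fine-Tuning Extends to Near-Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against training data extraction (TDE) such as SCP-$\Delta_r$ aggregate models fine-tuned on different parts of the data. Their guarantees need one model to be unaffected by the secret, and near-duplicates can break this condition. We study how much data can be kept while restoring it.

We model each secret as a known group of examples. Groups may overlap and have any size. A randomized rule selects $K\ge2$ training sets, and it fails on a group if deleting the group changes all of them, under the best coupling. Suppose each set must keep a fraction $\rho(d)<1$ of the examples whose largest group has $d$ members, with $\rho$ nonincreasing. We prove that a worst-case failure probability below one is achievable if and only if $\sum_d\rho(d)<\infty$.

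With $\sigma=1-\prod_d(1-\rho(d))$, our rule fails with probability at most $\sigma^K/(1-2\sigma^{K/2})$ whenever $\sigma^K<1/4$. This is optimal up to a factor $1+o(1)$ when $\sigma^K$ and $K^2\sum_d\rho(d)^2/\sigma^2$ tend to zero. For fixed $K$ and a flat rate $t\to0$ up to a fixed multiplicity $d$, the optimum is $\big(d(d-1)\cdots(d-K+1)+o(1)\big)t^K$. We also show that the previously suggested remedy, placing similar examples in the same partition, can reveal the secret outright.

## 1. Introduction

Fine-tuned large language models (LLMs) can reproduce their training data, especially data that is repeated (Carlini et al., 2021; Kandpal et al., 2022). Near access-freeness (NAF) counters this by training several constituent models and releasing an aggregate that is close to each of them (Vyas et al., 2023). Segal, Elovici and Shabtai (2026) turn this idea into a TDE defense, SCP-$\Delta_r$, and bound the likelihood ratio between aggregates trained with and without a secret.

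Their analysis rests on a partition assumption: some constituent has seen neither the sensitive example nor any equivalent of it. They leave near-duplicates as an open direction and suggest keeping similar examples in one partition. The standard provable alternative assumes that each secret occurs in at most $D$ examples and trains $D+1$ models on disjoint shards (Vyas et al., 2023). A single common secret then dictates the number of models, and any secret that exceeds the assumed bound has no guarantee.

We remove the bound on occurrences and prove limits on how well this can be done.

**A shared constituent.** The likelihood-ratio bound needs more than the partition assumption. It needs one constituent to be the *same* with and without the secret. The two conditions agree for a fixed partition, but can differ when the partition depends on the data. We give an example in which grouping satisfies the partition assumption, yet SCP-$\Delta_r$ outputs the secret with probability approaching one. We therefore ask directly that one training set be unchanged when all examples containing the secret are deleted.

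**SPS: squared-projection sampling.** We assume that the rule can tell which examples contain each secret. Our rule has two steps.

1. **Projection.** For each $d$, find the weight vector closest to all-ones that gives every secret total weight at most $d$. Deleting a secret moves this vector by at most $\sqrt d$, however often the secret occurs.
2. **Sampling by squares.** Draw each training set with intensities that are linear in the squared weights. This converts the Euclidean bound into a bound on the distribution of the whole training set.

For example, twenty models can each keep a quarter of the unduplicated examples, a ninth of those with multiplicity two, and so on. The failure probability is then below $10^{-6}$ for every secret in every dataset.

**Matching lower bounds.** The hard instance is a forest of successive revisions of documents, in which each lineage shares a secret. Each level of the forest gives another chance to affect a training set. The retention rates at different multiplicities therefore add up, for every rule.

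**Contributions.**

1. We prove that nonincreasing retention rates $\rho(d)<1$ admit a nontrivial worst-case guarantee exactly when they are summable (Corollary 5.2).
2. We construct a rule for arbitrary overlapping groups (Theorem 4.3). Under it, the two-model bound of Segal et al. holds for each secret except with an explicit failure probability (Corollary 4.5).
3. We show that the rule has exactly optimal worst-case fidelity per training set. Its failure probability is asymptotically optimal when that probability is small and the rates are spread over many multiplicities. For small flat rates, a variant attains the optimal leading constant (Section 5).
4. We show that no rule with a fixed number of models can guarantee a shared constituent on all similarity graphs while keeping a fixed fraction of the examples that have no near-duplicate (Proposition 5.4). Counting examples two similarity steps away removes this obstacle.

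Section 2 reviews earlier work, and Section 3 defines the property we need. Section 4 gives the construction and Section 5 the lower bounds. Proofs are in Appendix A.

## 2. Background and Related Work

### 2.1 Preliminaries

A dataset $S$ is a finite subset of a universe $U$ of examples. Exact copies carry distinct identifiers. A training algorithm $T$ turns a dataset into a model $p(y\mid x)$, where $x$ is a prompt and $y$ is one of $n$ tokens. Logarithms are natural.

The *fidelity* of two discrete distributions is
$$\mathrm{Fid}(P,Q)=\Big(\sum_\omega\sqrt{P(\omega)Q(\omega)}\Big)^2 .$$
It is multiplicative over products, does not decrease under post-processing, and satisfies $\mathrm{TV}(P,Q)\le\sqrt{1-\mathrm{Fid}(P,Q)}$.

### 2.2 NAF and SCP-$\Delta_r$

Write $tp$ for the geometric mean of the entries of a distribution $p$, and $rp=p/tp$ for its relative probabilities. The aggregate CP-$\Delta_r(p,q)$ is proportional to $\min(rp,rq)$.

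SCP-$\Delta_r$ first smooths each constituent against a base model $b$. It keeps $rp(y)$ on the $m$ tokens with the largest $p(y)\log\frac{rp(y)}{rb(y)}$, uses $rb(y)$ elsewhere, and rescales to geometric mean one.

**Theorem 2.1 (Segal et al., 2026, Theorem 4.5).** Let $r_i=\text{CP-}\Delta_r(p_i,q)$ for $i\in\{0,1\}$, and let $k_x=\frac1{2n}\sum_y\big|\log\frac{rp_1(y\mid x)}{rq(y\mid x)}\big|$. Then
$$\frac{r_1(y\mid x)}{r_0(y\mid x)}\le\max\Big(1,\frac{rq(y\mid x)}{rp_0(y\mid x)}\Big)\,\frac{tr_1(x)}{tr_0(x)}\,e^{k_x}.$$
The same holds for SCP-$\Delta_r$ with smoothed relative probabilities.

The model $q$ is common to $r_0$ and $r_1$. Our aim is to secure this hypothesis.

Other aggregators handle more constituents. For a chosen integer $R$, consensus sampling either abstains or answers, and it gives every set of answers at most $R$ times its probability under any one constituent (Kalai et al., 2025).

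### 2.3 Near-Duplicates and Stable Data Selection

Vyas et al. (2023) also suggest deduplicating or clustering before partitioning. Cohen (2025) formalizes the counterfactual in which everything derived from a work is deleted, and obtains guarantees from differential privacy (DP) on suitably deduplicated data. Debenedetti et al. (2024) show that deduplication is itself a side channel. Example 3.1 and Proposition 5.4 adapt their hub-and-spoke idea. Retention rates that depend on frequency are used in data curation (Wang et al., 2026).

The closest technical work concerns node-level DP, where users play the role of our groups. Ganesh et al. (2025) study examples shared by several users, with the sharing pattern held fixed. Aden-Ali et al. (2026) give a randomized projection whose output distribution is stable under node deletion. It is for graphs, where an example belongs to two users. Bobocea and Smith (2026) give node-private gradient descent on graphs and leave the hypergraph version open. We seek a different guarantee, exact equality of one training set, and allow an example to lie in any number of groups.

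Several of our tools are borrowed. Raskhodnikova and Smith (2016) use a convex quadratic program to bound degrees stably. Using squares of a stable function as probabilities is familiar from Raz (2008) and Kindler et al. (2008). Ullah et al. (2021) couple training runs with and without deleted data. To our knowledge, the summability criterion and the bounds on the failure probability are new.

## 3. The Shared-Constituent Property

A *group system* is a family $\mathcal G$ of subsets of $U$ that covers $U$. A group might consist of all texts containing a given ID number or passage, or of all near-duplicates of a given text. Membership does not depend on the dataset. The *multiplicity* of $z\in S$ is
$$\mathrm{mult}_S(z)=\max\{|G\cap S| : z\in G\in\mathcal G\}.$$

### 3.1 Why Grouping Is Not Enough

Join two examples of $S$ if they share a group, and send each connected component to one of two partitions by a fair coin. Every group is then absent from one partition.

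**Example 3.1.** A public corpus contains $N$ examples with answer $j$ for each digit $j$. A private example $z_y$ holds a secret digit $y$. The groups are the singletons and the pairs $\{z_y,z\}$, where $z$ is any public example whose answer is not $y$. The dataset is the public corpus together with $z_y$, so deleting $z_y$ leaves no information about $y$.

The partition that excludes $z_y$ contains only examples with answer $y$. Let $T$ give probability $\epsilon$ to each unseen token and divide the rest according to the answer frequencies. Take $n>10$, $m=10$ and a uniform base model. As $\epsilon\to0$ and then $N\to\infty$, SCP-$\Delta_r$ outputs $y$ with probability tending to one (Appendix A.1).

The safe constituent never saw the secret, but the secret determined its training set.

### 3.2 Failure and Retention

A *rule* for a group system maps each dataset $S$ to random subsets $S_1,\dots,S_K\subseteq S$. The subsets may overlap and may be dependent.

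**Definition 3.2 (Failure probability).** Let $(S_i)$ and $(S_i')$ be the outputs of a rule on $S$ and on $S\setminus G$. The failure probability on $(S,G)$ is the minimum, over couplings of the two outputs, of
$$\Pr[S_i\ne S_i'\text{ for all }i].$$
The failure probability of the rule is the supremum over all $S$ and all $G\in\mathcal G$.

If $S_i=S_i'$, then $S_i$ avoids $G$. So success includes the partition assumption.

**Definition 3.3 (Retention).** A *profile* is a nonincreasing function $\rho:\{1,2,\dots\}\to[0,1)$ with $\rho(1)>0$. A rule *retains* $\rho$ if for every $d$ and $\eta>0$ there is an $N_0$ such that
$$\Pr\big[\,|S_i\cap A|\ge(\rho(d)-\eta)|A|\,\big]\ge1-\eta$$
for all $S$, all $i$, and all sets $A\subseteq S$ of at least $N_0$ examples of multiplicity at most $d$.

This asks only for a weak law of large numbers. A condition on expectations alone would allow rules that keep everything with some probability and otherwise keep nothing.

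Let $\delta_K^*(\rho)$ be the best failure probability of a rule that retains $\rho$, in the worst case over group systems. Formally, it is a supremum over systems of an infimum over rules. We bound it in terms of
$$F=\prod_{d\ge1}(1-\rho(d)),\qquad \sigma=1-F,\qquad \kappa=\frac1{\sigma^2}\sum_{d\ge1}\rho(d)^2 .$$
We have $F>0$ exactly when $\rho$ is summable. The quantity $\kappa$ is small when the rates are spread over many multiplicities.

## 4. Squared-Projection Sampling

### 4.1 Stable Weights

Let $w^d(S)$ be the Euclidean projection of the all-ones vector onto
$$W_d(S)=\Big\{w\in[0,1]^S:\ \sum_{z\in G\cap S}w_z\le d\ \text{ for all }G\in\mathcal G\Big\}.$$
Extend it by zero outside $S$.

**Lemma 4.1.** If $\mathrm{mult}_S(z)\le d$, then $w^d_z(S)=1$. For every group $G$,
$$\|w^d(S)-w^d(S\setminus G)\|_2^2\le d.$$

The bound covers both the deleted examples and every change that their deletion causes elsewhere. See Appendix A.2 for the proof.

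> **Algorithm 1: SPS**
>
> **Input:** A dataset $S$, a summable profile $\rho$, and $K$.
>
> 1. Set $\lambda_d=-\log(1-\rho(d))$ and $c_d=\lambda_d-\lambda_{d+1}$.
> 2. For each $z\in S$, set $\mu_z=\sum_{d\ge1}c_d\,w^d_z(S)^2$.
> 3. Independently for each $z$ and $i$, put $z$ in $S_i$ with probability $1-e^{-\mu_z}$.
>
> **Return:** $S_1,\dots,S_K$.

All weights equal one for $d\ge|S|$, so fewer than $|S|$ projections are needed. When the sets $G\cap S$ are given as a list, each projection is a convex quadratic program and takes polynomial time (Kozlov et al., 1979).

### 4.2 Obtaining a Shared Constituent

Coupling the $K$ training sets separately would give failure probability at most $\sigma^{K/2}$. Coupling them jointly nearly squares this bound.

**Lemma 4.2.** Let $K\ge2$, and let $P_i,Q_i$ be distributions on a finite set with $\mathrm{Fid}(P_i,Q_i)\ge1-\sigma$ for $i=1,\dots,K$. If $\sigma^K<1/4$, then $\bigotimes_iP_i$ and $\bigotimes_iQ_i$ have a coupling in which all coordinates differ with probability at most
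$$\frac{\sigma^K}{1-2\sigma^{K/2}}.$$

**Theorem 4.3 (SPS bound).** For every group system, every summable profile $\rho$ and every $K\ge2$:

1. SPS retains $\rho$. Each $z$ enters each training set independently, with probability at least $\rho(\mathrm{mult}_S(z))$.
2. For all $S$, $G$ and $i$, the laws of $S_i$ and $S_i'$ have fidelity at least $F$.
3. The failure probability is at most $\sigma^{K/2}$. If $\sigma^K<1/4$, it is also at most $\sigma^K/(1-2\sigma^{K/2})$.

The proofs are in Appendices A.3 and A.4. The coupling is used only in the analysis and is never computed.

SPS can put an unduplicated example in every training set, which an ordinary partition never does. The two guarantees can be combined.

**Proposition 4.4 (Disjoint variant).** Assign each example independently and uniformly to one of $K$ parts, and draw one SPS training set from each part, treated as a dataset. This rule retains $\rho/K$ and satisfies the failure bounds of Theorem 4.3. Its failure probability on $(S,G)$ is zero whenever $|G\cap S|<K$.

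### 4.3 TDE Protection

**Corollary 4.5.** Take a rule with failure probability at most $\delta$ and any training algorithm $T$, run with fresh randomness on each training set. Fix $S$ and $G$, and write $p_i=T(S_i)$ and $p_i'=T(S_i')$.

1. For $K=2$, let $r_1$ and $r_0$ be the SCP-$\Delta_r$ aggregates obtained from $S$ and $S\setminus G$. They can be coupled so that, with probability at least $1-\delta$, they share a constituent $q$ and satisfy Theorem 2.1 for all $x$ and $y$.
2. Fix a prompt $x$ and a set $E$ of outputs. If an aggregator always satisfies $r(E\mid x)\le R\min_ip_i(E\mid x)$, then
$$\mathbb E\,r(E\mid x)\le\delta+R\sum_{i=1}^K\mathbb E\,p_i'(E\mid x).$$

With SPS, neither statement limits the size of $G$ or its overlap with other groups. Appendix A.5 proves Proposition 4.4 and Corollary 4.5.

## 5. Lower Bounds

### 5.1 General Profiles

**Theorem 5.1.** There is a group system on which the following holds for every profile $\rho$ and every rule with $K$ training sets that retains $\rho$. The failure probability $\delta$ of the rule satisfies
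$$\delta\ge1-KF\qquad\text{and}\qquad\delta\ge\sigma^K(1-2K^2\kappa).$$
If $K\rho(1)\le1$, then also
$$\delta\ge L_K(\rho):=\sum_{j=0}^K(-1)^j\binom Kj\prod_{d\ge1}\big(1-j\rho(d)\big).$$
For each $i$, the infimum over $(S,G)$ of the fidelity between the laws of $S_i$ and $S_i'$ is at most $F$.

The proof is in Appendix A.6. The last statement shows that part 2 of Theorem 4.3 is exactly optimal for every summable profile. Combining the two theorems, and using $\sigma^{K/2}\le e^{-KF/2}$, gives the following.

**Corollary 5.2.** Let $K\ge2$.

1. $\delta_K^*(\rho)<1$ if and only if $\sum_d\rho(d)<\infty$.
2. For summable $\rho$, achieving failure probability $\delta\in(0,1)$ on all group systems requires $K\ge(1-\delta)/F$. Any $K\ge2\log(1/\delta)/F$ suffices.
3. If $\sigma^K\to0$ and $K^2\kappa\to0$, then $\delta_K^*(\rho)=(1+o(1))\sigma^K$.

**Table 1.** Consequences of Theorems 4.3 and 5.1.

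| Profile | $F$ | Consequence |
|---|---|---|
| $1/(d+1)^2$ | $1/2$ | $\delta^*_{20}<10^{-6}$ |
| $1/(d+1)$ for $d\le D$, then $0$ | $1/(D+1)$ | $\Theta(D)$ models for any fixed $\delta\in(0,1)$ |
| $c/d$, with $0<c<1$ | $0$ | $\delta^*_K=1$ for every $K$ |
| $0.001$ for $d\le100$, then $0$ | $\approx0.905$ | $0.0089\le\delta^*_2\le0.0112$ |

The third row rules out the natural policy of keeping examples in inverse proportion to their multiplicity.

The lower bounds also limit any output guarantee that is meant to hold for all training algorithms. On the hard instance, some $T$ makes all constituents reveal the presence of $G$, with probability arbitrarily close to these bounds (Remark A.1).

### 5.2 Flat Profiles

When $\kappa$ is not small, dependence between the training sets can help. For flat profiles we find the optimal leading constant.

**Theorem 5.3.** Fix $K\ge2$ and $d\ge1$. Let $\rho_t$ equal $t$ on $\{1,\dots,d\}$ and zero elsewhere. As $t\to0$,
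$$\delta_K^*(\rho_t)=\big(d(d-1)\cdots(d-K+1)+o(1)\big)\,t^K .$$
The upper bound is attained with disjoint training sets. The lower bound holds even if no group has more than $d$ members.

For two models, as in SCP-$\Delta_r$, the optimum is thus $(d(d-1)+o(1))t^2$. To this order, protecting groups of unlimited size costs no more than protecting groups of size $d$. The proof, in Appendix A.7, replaces the squares in SPS by high powers.

### 5.3 Similarity Graphs

Suppose near-duplicates are described by a graph on $U$, and take the groups to be its closed neighborhoods. An example has multiplicity one if no other example of $S$ lies within two steps of it. SPS keeps such examples at rate $\rho(1)$. Here two steps cannot be replaced by one.

**Proposition 5.4.** There is a similarity graph with the following property for every $K$ and $c>0$. Suppose a rule keeps a fraction $c$ of the examples that have no neighbor in $S$, in the sense of Definition 3.3. Then its failure probability is one, even if only neighborhoods of examples in $S$ must be protected.

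The proof is in Appendix A.8. The proposition covers grouping. It also covers any deduplication that leaves neighborless examples in place and is followed by a random split.

## 6. Discussion

**Scope of the Guarantee.** Our bounds hold for each fixed dataset and group, over randomness hidden from the adversary. They restore the hypothesis of NAF guarantees and inherit the limits of those guarantees. In particular, they do not control leakage over many queries (Cohen, 2025). Retention counts examples, and we have not measured its effect on model quality.

**Knowing the Groups.** SPS protects only the groups it is given. Shared passages, named entities and hash buckets provide explicit lists. For all balls in an embedding space the bounds still hold, but we do not claim an efficient implementation.

**The Remaining Gap.** We do not determine $\delta_K^*$ for every profile and every $K$. For a flat profile with $K>d$, our lower bound is zero. It remains open whether a fixed number of models can keep a fixed fraction of the multiplicity-one examples with zero failure on all group systems.

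## 7. Conclusion

The two-model guarantee of SCP-$\Delta_r$ extends to known, overlapping groups of near-duplicates of any size, at the price of an explicit failure probability. In the worst case, a shared constituent can be secured with positive probability exactly when the retention rates are summable. For spread-out profiles and for flat profiles, in the small-failure regimes above, we match the lower bounds to leading order.

## Impact Statement

This work is theoretical. It identifies a way in which preprocessing can undermine an extraction defense and gives a provable alternative. The guarantee is not differential privacy and should not be presented as such.

## A. Proofs

### A.1 Verification of Example 3.1

The $N$ examples with answer $y$ are separate components. So with probability $1-2^{1-N}$, both partitions contain that answer. Fix such an outcome. One model $p$ sees all ten digits, and the other model $q$ sees only $y$.

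Let $\epsilon\to0$. On the digits, $rp=\Theta(\epsilon^{-(n-10)/n})$, and smoothing keeps exactly these tokens. The rescaling factor is $\Theta(\epsilon^{10(n-10)/n^2})$. The smoothed value at $y$ is therefore $\Theta(\epsilon^{-(n-10)^2/n^2})$, which tends to infinity.

For $q$, we have $rq(y)=\Theta(\epsilon^{-(n-1)/n})$, and $rq=\Theta(\epsilon^{1/n})$ elsewhere. Smoothing keeps $y$ and nine other tokens, with rescaling factor $\Theta(\epsilon^{(n-10)/n^2})$. The smoothed value tends to infinity at $y$ and to zero elsewhere. Hence the normalized minimum concentrates on $y$. ∎

### A.2 Proof of Lemma 4.1

Suppose $\mathrm{mult}_S(z)\le d$. Every constraint involving $z$ has at most $d$ terms, so raising $w_z$ to one preserves feasibility. The projection therefore has $w_z=1$.

Let $w=w^d(S)$ and $w'=w^d(S\setminus G)$. The vector $w'$ lies in $W_d(S)$, and the restriction of $w$ to $S\setminus G$ lies in $W_d(S\setminus G)$. The optimality conditions for the two projections give
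$$\sum_{z\in S}(1-w_z)(w_z'-w_z)\le0,\qquad \sum_{z\in S\setminus G}(1-w_z')(w_z-w_z')\le0 .$$
Adding them, and using $w'=0$ on $G$, we get
$$\sum_{z\in S\setminus G}(w_z-w_z')^2\le\sum_{z\in S\cap G}w_z(1-w_z).$$
Add $\sum_{z\in S\cap G}w_z^2$ to both sides. This gives $\|w-w'\|_2^2\le\sum_{z\in S\cap G}w_z\le d$. ∎

### A.3 Proof of Lemma 4.2

We use the finite form of Strassen's theorem (1965). For distributions $P,Q$ on a finite set and a relation $\sim$,
$$\min_{\text{couplings}}\Pr[\omega\not\sim\omega']=\max_{\mathcal A}\Big(P(\mathcal A)-Q\{\omega':\omega\sim\omega'\text{ for some }\omega\in\mathcal A\}\Big).$$
Apply it to the two product distributions, with $\sim$ meaning agreement in some coordinate. Suppose $\mathcal A$ has coordinate projections $A_i$. Then $\mathcal A\subseteq\prod_iA_i$, and the points related to no member of $\mathcal A$ form the set $\prod_iA_i^c$. So some coupling makes all coordinates differ with probability at most
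$$\max_{A_1,\dots,A_K}\Big(\prod_iP_i(A_i)+\prod_iQ_i(A_i^c)-1\Big).\tag{1}$$

Write $P_i(A_i)=\cos^2\alpha_i$ and $Q_i(A_i^c)=\cos^2\gamma_i$, with angles in $[0,\pi/2]$. Post-processing by the indicator of $A_i$ gives
$$\sqrt{1-\sigma}\le\cos\alpha_i\sin\gamma_i+\sin\alpha_i\cos\gamma_i=\sin(\alpha_i+\gamma_i).$$
Thus $\alpha_i+\gamma_i\ge\theta:=\arccos\sqrt\sigma$.

Since $\log\cos$ is concave, replacing the $\alpha_i$ and the $\gamma_i$ by their respective means cannot decrease the expression in (1). Neither can decreasing those means. So (1) is at most $\cos^{2K}\alpha+\cos^{2K}\gamma-1$ for some $\alpha,\gamma\ge0$ with $\alpha+\gamma=\theta$.

Let $\ell=K/2\ge1$ and $h(\phi)=\arccos(\cos^\ell\phi)$. With $u=\cos^{-2}\phi$,
$$h'(\phi)^2=\ell^2\,\frac{u-1}{u^\ell-1}.$$
This is nonincreasing in $u$, because $u^\ell$ is convex. Thus $h$ is increasing and concave on $[0,\pi/2]$, with $h(0)=0$. It follows that $h(\alpha)+h(\gamma)\ge h(\theta)$.

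We have $\cos^{2K}\phi=\cos^4h(\phi)$. It therefore suffices to bound $\cos^4\phi_1+\cos^4\phi_2-1$ for $\phi_1,\phi_2\ge0$ with $\phi_1+\phi_2=h(\theta)$. Put $v=\cos^2h(\theta)=\sigma^{K/2}<1/2$ and $s=\cos(\phi_1-\phi_2)$. Then
$$\cos^2\phi_1+\cos^2\phi_2=1+s\sqrt v,\qquad(\cos^2\phi_1-\cos^2\phi_2)^2=(1-v)(1-s^2).$$
Consequently,
$$\cos^4\phi_1+\cos^4\phi_2-1=\tfrac12\big(2s\sqrt v-(1-2v)s^2-v\big)\le\tfrac12\Big(\frac v{1-2v}-v\Big)=\frac{v^2}{1-2v}.\qquad∎$$

### A.4 Proof of Theorem 4.3

The $c_d$ are nonnegative and $\lambda_d\to0$. Hence
$$\sum_{j\ge d}c_j=\lambda_d,\qquad\sum_dd\,c_d=\sum_d\lambda_d=-\log F .$$
If $\mathrm{mult}_S(z)\le d$, Lemma 4.1 gives $\mu_z\ge\lambda_d$, so $z$ is kept with probability at least $\rho(d)$. By Hoeffding's inequality, the event in Definition 3.3 fails with probability at most $e^{-2\eta^2|A|}$. This proves part 1.

Let $\mu'$ be the intensities for $S\setminus G$, extended by zero. The reverse triangle inequality, in the Euclidean norm weighted by $(c_d)$, gives
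$$\sum_z\big(\sqrt{\mu_z}-\sqrt{\mu_z'}\big)^2\le\sum_dc_d\,\|w^d(S)-w^d(S\setminus G)\|_2^2\le-\log F .$$
The set $S_i$ is distributed as the support of a vector of independent $\mathrm{Poisson}(\mu_z)$ variables. Summing the exponential series shows that
$$\mathrm{Fid}\big(\mathrm{Poisson}(\mu),\mathrm{Poisson}(\mu')\big)=e^{-(\sqrt\mu-\sqrt{\mu'})^2}.$$
Multiplicativity and post-processing now give part 2.

The $K$ training sets are independent, and each pair of laws has total variation distance at most $\sqrt\sigma$. Independent maximal couplings give the bound $\sigma^{K/2}$. Lemma 4.2 gives the other bound in part 3. ∎

### A.5 Proofs of Proposition 4.4 and Corollary 4.5

For the proposition, give each example the same part in both runs, and condition on this assignment. The training sets are then independent. Part 2 of Theorem 4.3 applies within each part, so the failure bounds follow as in A.4.

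If $|G\cap S|<K$, some part misses $G$. Its training set can be taken equal in the two runs.

Multiplicities do not increase when we pass to a part. Each part also receives a fraction $1/K+o(1)$ of a set $A$, with probability tending to one as $|A|\to\infty$. So the rule retains $\rho/K$.

For the corollary, use the coupling of Definition 3.2 and the same training randomness for $S_i$ and $S_i'$. With probability at least $1-\delta$, some $p_i$ equals $p_i'$. Part 1 follows because SCP-$\Delta_r$ is symmetric in its two constituents. On the same event, $r(E\mid x)\le R\sum_ip_i'(E\mid x)$. Off that event, $r(E\mid x)\le1$. Taking expectations proves part 2. ∎

### A.6 Proof of Theorem 5.1

**The instance.** For each $D$, take a forest with infinitely many roots at level $D$ and leaves at level $1$, in which every non-leaf has infinitely many children. Let $U$ be the disjoint union of these forests. The groups are the root-to-leaf paths.

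Fix a rule that retains $\rho$, a depth $D$, and $\eta>0$. Choose $N\ge1/\eta$ so large that Definition 3.3 applies to sets of size $N-1$ for every $d\le D$. Let $S$ consist of $N$ complete $N$-ary trees in the forest of depth $D$. Put $\rho_j=\max(\rho(j)-2\eta,0)$.

For a path $G=\{z_D,\dots,z_1\}\subseteq S$, let $C_D$ be the set of roots in $S$. For $j<D$, let $C_j$ be the set of children of $z_{j+1}$ in $S$. Call $B\subseteq S$ *plausible for $G$* if
$$B\cap G=\emptyset\qquad\text{and}\qquad|B\cap C_j|\ge\rho_jN\ \text{ for all }j\le D.$$

In $S\setminus G$, each of the $N-1$ examples in $C_j\setminus G$ has lost all its ancestors. Its multiplicity is therefore at most $j$. Also $(\rho(j)-\eta)(N-1)\ge(\rho(j)-2\eta)N$. By retention, each $S_i'$ is plausible with probability at least $1-D\eta$. Hence, for every such path $G$,
$$\delta\ge\Pr[\text{no }S_i\text{ is plausible for }G]-KD\eta .\tag{2}$$

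**A random path.** Choose $G$ uniformly, independently of the output of the rule on $S$. Condition on $S_1,\dots,S_K$, and reveal $z_D,\dots,z_1$ in order. At level $j$, *eliminate* each surviving index $i$ for which $|S_i\cap C_j|<\rho_jN$ or $z_j\in S_i$. The set $S_i$ is plausible exactly when $i$ is never eliminated.

Given the vertices already revealed, $z_j$ is uniform in $C_j$. So each surviving index is eliminated at level $j$ with conditional probability at least $\rho_j$. Therefore
$$\Pr[S_i\text{ is plausible for }G]\le F':=\prod_{j\le D}(1-\rho_j).\tag{3}$$
Average (2) over $G$ and apply a union bound. Letting $\eta\to0$ and then $D\to\infty$ gives $\delta\ge1-KF$.

For each $i$, some fixed $G$ also satisfies (3). Post-processing by the indicator of plausibility bounds the fidelity on $(S,G)$ by $(\sqrt{F'}+\sqrt{D\eta})^2$. The same limits prove the claim about fidelity.

**Eliminating all indices.** Assume $K\rho(1)\le1$. Consider $K$ boxes and independent balls $1,\dots,D$. Ball $j$ lands in each box with probability $\rho_j$, and misses all boxes with probability $1-K\rho_j$. Let $V_j(s)$ be the probability that balls $1,\dots,j$ hit all of the first $s$ boxes. Then $V_j(0)=1$, and for $s\ge1$ we have $V_0(s)=0$ and
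$$V_j(s)=V_{j-1}(s)+s\rho_j\big(V_{j-1}(s-1)-V_{j-1}(s)\big).$$
The difference $V_j(s-1)-V_j(s)$ is the probability that one specified box is missed while $s-1$ other specified boxes are hit. It is nonnegative and nonincreasing in $s$. Thus $V_j$ is nonincreasing and convex.

We claim that if $s$ indices survive just before level $j$, then all are eventually eliminated with conditional probability at least $V_j(s)$. This is clear for $j=0$ or $s=0$. Otherwise, let $Z$ be the number eliminated at level $j$, so that $\mathbb EZ\ge s\rho_j$. By induction and convexity, the probability is at least
$$\mathbb E\,V_{j-1}(s-Z)\ge V_{j-1}(s)+\mathbb EZ\cdot\big(V_{j-1}(s-1)-V_{j-1}(s)\big)\ge V_j(s).$$

By (2), $\delta\ge V_D(K)-KD\eta$. In the limit, $\delta$ is at least the probability that infinitely many balls with rates $\rho(j)$ hit all $K$ boxes. By inclusion–exclusion, this probability is $L_K(\rho)$.

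**Comparison with $\sigma^K$.** We may assume $2K^2\kappa<1$, since otherwise the claimed bound is trivial. This implies $K\rho(1)<1$.

Let $f(j)=\rho(j)\prod_{l<j}(1-\rho(l))$, so that $\sum_jf(j)=\sigma$. For distinct $j_1,\dots,j_K$, put $s_l=|\{i:j_i>l\}|$. The probability that each box $i$ is first hit by ball $j_i$ is
$$\prod_i\rho(j_i)\prod_{l\notin\{j_1,\dots,j_K\}}\big(1-s_l\rho(l)\big)\ \ge\ \Big(1-K^2\sum_l\rho(l)^2\Big)\prod_if(j_i).$$
Here we used $1-su\ge(1-s^2u^2)(1-u)^s$ for $0\le su\le1$, which follows from $(1+su)(1-u)^s\le1$.

The sum of $\prod_if(j_i)$ over distinct tuples is at least $\sigma^K-\binom K2\sigma^{K-2}\sum_l\rho(l)^2$. Since $\sigma\le1$,
$$L_K(\rho)\ge\sigma^K(1-K^2\kappa)\big(1-\tfrac12K^2\kappa\big)\ge\sigma^K(1-2K^2\kappa).\qquad∎$$

**Remark A.1 (Visible leakage).** Fix a path $G$ for which the probability in (2) is at least its average. Let $T$ return one model $p^\circ$ on plausible sets and another model $p^\star$ on all other sets. On $S\setminus G$, all constituents equal $p^\circ$ with probability at least $1-KD\eta$. On $S$, they all equal $p^\star$ with the probability in (2). Any aggregator that reproduces identical constituents, such as CP-$\Delta_r$, passes this difference to its output. The two models can be chosen to concentrate on different tokens.

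### A.7 Proof of Theorem 5.3

Write $(d)_K=d(d-1)\cdots(d-K+1)$. The lower bound is trivial for $K>d$. For $K\le d$, the proof in A.6 with $D=d$ gives
$$\delta\ge L_K(\rho_t)\ge(d)_K\,t^K(1-Kt)^{d-K}.$$
It uses only groups of size $d$.

**The rule.** Fix an integer $a\ge2$, and let $\lambda=-\log(1-Kt)$. Compute $w=w^d(S)$ on the whole dataset. Assign each example independently and uniformly to one of $K$ parts, and keep it there with probability $1-e^{-\mu_z}$, where $\mu_z=\lambda w_z^a$. Examples of multiplicity at most $d$ enter $S_i$ independently with probability $t$, so the rule retains $\rho_t$. Below, implied constants depend only on $a$, $d$ and $K$.

Fix $S$ and $G$. Let $w'$ and $\mu'$ belong to $S\setminus G$, and put $e_z=|w_z-w_z'|$. Then $e_z\le1$ and $\sum_ze_z^2\le d$. Use the same assignment to parts in both runs, and condition on it. Let $P_i$ and $Q_i$ be the conditional laws of $S_i$ and $S_i'$, and set
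$$\nu_i=\lambda(1-a^{-2})^{-a}\sum_{z\text{ in part }i}e_z^a=O(t).$$

**One training set.** We claim that for every event $A$,
$$P_i(A)\le\nu_i+Q_i(A)+O\big(\sqrt{t\,Q_i(A)}\big).\tag{4}$$
Let $J=\{z:w_z>a^2w_z'\}$. On $J$ we have $w_z\le e_z/(1-a^{-2})$. Let $\widetilde P_i$ be the law that uses intensities $\mu'$ on $J$ and $\mu$ elsewhere. Then $\mathrm{TV}(P_i,\widetilde P_i)\le\nu_i$.

Outside $J$, either both weights vanish or $M_z:=\max(w_z,w_z')$ satisfies $0<M_z\le a^2w_z'$. In the second case,
$$\frac{(\mu_z-\mu_z')^2}{\mu_z'}\le\lambda\,\frac{a^2M_z^{2a-2}e_z^2}{(w_z')^a}\le\lambda\,a^{2a+2}e_z^2 .$$
For Poisson laws, $1+\chi^2=\exp((\mu-\mu')^2/\mu')$. This quantity is multiplicative over products and does not increase under post-processing. Hence $\chi^2(\widetilde P_i\|Q_i)=O(t)$.

Cauchy–Schwarz gives $\widetilde P_i(A)\le Q_i(A)+\sqrt{\chi^2(\widetilde P_i\|Q_i)\,Q_i(A)}$, which proves (4). The same argument proves (4) with $P_i$ and $Q_i$ exchanged.

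**All training sets.** Take events $A_i$ for which the expression in (1) has a value $g>0$. One of its two products exceeds $1/2$. Exchanging $P_i$ with $Q_i$ and $A_i$ with $A_i^c$ if necessary, assume that it is $\prod_iQ_i(A_i^c)$. Then $u=\max_iQ_i(A_i)<1/2$, and
$$0<g\le\prod_iP_i(A_i)-u.\tag{5}$$
By (4) and the arithmetic–geometric mean inequality, $P_i(A_i)\le\frac54u+O(t)$. Since $K\ge2$, (5) gives
$$u\le\tfrac{25}{16}u^2+O(t)\le\tfrac{25}{32}u+O(t).$$
Thus $u=O(t)$ and every $P_i(A_i)=O(t)$. Applying (5) again gives $u=O(t^2)$. Now (4) gives $P_i(A_i)\le\nu_i+O(t^{3/2})$. The conditional failure probability is therefore at most $\prod_i\nu_i+O(t^{K+1/2})$.

**Averaging over the assignment.** An example lies in only one part, so
$$\mathbb E\prod_i\nu_i=\Big(\frac\lambda K\Big)^K(1-a^{-2})^{-aK}\sum_{z_1,\dots,z_K\text{ distinct}}\ \prod_ie_{z_i}^a .$$
Tuples drawn from the $d$ largest entries of $e$ contribute at most $(d)_K$. Every other entry has $e_z^2\le d/(d+1)$. The $a$-th powers of those entries therefore sum to at most
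$$\tau_a=d\Big(\frac d{d+1}\Big)^{(a-2)/2}.$$
The remaining tuples contribute at most $(d+\tau_a)^K-d^K$.

All these bounds are uniform over group systems, datasets and groups, and $\lambda/(Kt)\to1$. Hence
$$\limsup_{t\to0}\frac{\delta_K^*(\rho_t)}{t^K}\le(1-a^{-2})^{-aK}\big((d)_K+(d+\tau_a)^K-d^K\big).$$
The right side tends to $(d)_K$ as $a\to\infty$. ∎

### A.8 Proof of Proposition 5.4

Take an infinite clique of *hubs*, and attach infinitely many private leaves to each hub. Fix $H\ge2$ and $0<\eta<c$. Let $S$ contain $H$ hubs and a set $B_j$ of $N$ leaves for each hub $j$, where $N$ is large enough for retention to apply with tolerance $\eta$.

Deleting the closed neighborhood of hub $j$ leaves $\bigcup_{l\ne j}B_l$, which has no edges. So with probability at least $1-KH\eta$, every $S_i'$ misses $B_j$ and meets $B_l$ for every $l\ne j$.

A given set $S_i$ has this pattern for at most one $j$. Averaging over $j$, there is a hub for which some $S_i$ has its pattern with probability at most $K/H$. For that hub, every coupling fails with probability at least
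$$1-K/H-KH\eta .$$
Let $\eta\to0$ and then $H\to\infty$. ∎
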